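\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\Ex}[1]{\mathbf{E}\left[\,#1\,\right]}
\newcommand{\Pro}[1]{\mathbf{Pr}\left[\,#1\,\right]}
\newcommand{\Binomial}{\mathsf{Binomial}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\Test}{\textsc{Test}}
\newcommand{\Pick}{\textsc{Pick}}
\newcommand{\Bias}{\textsc{Bias}}
\newcommand{\Coin}{\textsc{Coin}}
\newcommand{\Degree}{\textsc{Degree}}
\newcommand{\Pair}{\textsc{Pair}}
\newcommand{\Neighbor}{\textsc{Neighbor}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newdefinition{rmk}{Remark}
\allowdisplaybreaks

\title{Generating degree cardinalities and answering degree queries for random graphs}
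\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{keyword}
Random variate generation \sep Expected time analysis \sep Balls-into-bins \sep Random graphs \sep Degree sequences \sep Local access
\end{keyword}

\begin{abstract}
The degrees of the random graph $G(n,p)$ are the bin loads of a balls-into-bins process in which balls arrive in pairs and no pair of bins is used twice. Generating them edge by edge takes time of order $n^2p$. We generate the degree cardinalities, up to total variation distance $\delta$, in expected time $\sqrt{np(1-p)}\cdot\polylog(n/\delta)$, provided that $np(1-p)$ exceeds a fixed power of $\log(n/\delta)$. This is the size of the output, up to the polylogarithmic factor.

Further, for every $p$, we answer any adaptive sequence of degree, adjacency and $i$-th neighbor queries to $G(n,p)$ with total error $\delta$ and in $\polylog(n/\delta)$ expected time per query. The adjacency lists are in random order. Such queries were left open by Biswas, Rubinfeld and Yodpinyanee. The method also generates a random $d$-regular graph, up to error $\delta$, in expected time $nd\cdot\polylog(n/\delta)$ for every $d\ge1$. All bounds are in the real RAM model.
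\end{abstract}

\maketitle

\section{Introduction}

In the random graph $G(n,p)$, each pair of vertices from $V=\{1,\ldots,n\}$ is an edge with probability $p$, independently. Let $d_v$ be the degree of $v$. The \emph{degree cardinalities} are the numbers
\[
 c_i=\sum_{v\in V}\mathbf 1_{\{d_v=i\}},\qquad 0\le i<n,
\]
and we represent them by listing those that are not zero.

Devroye and Los~\cite{DL24} showed that, for $m\in[n,n\log n]$ balls thrown into $n$ bins, the analogous vector can be generated in time proportional to its length. An edge is a pair of balls, so degrees in a random multigraph are bin loads. A simple graph is harder. The allocation has to avoid all repeated pairs, and this is exponentially unlikely in $(np)^2$. One may also want to look at some edges after the degrees are known, and these edges must be consistent with all the degrees.

We work in the idealized RAM model of~\cite{D86,DL24}. Real arithmetic, comparisons, truncation, elementary functions and uniform random variates have unit cost. Binomial and hypergeometric variates then take constant expected time~\cite{D86,D87}. For any error $\delta\in(0,1/2)$, measured in total variation, we prove the following.
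\begin{itemize}
\item The degree cardinalities of $G(n,p)$ can be generated in expected time $\sqrt{np(1-p)}\cdot\polylog(n/\delta)$ when $np(1-p)$ is at least a fixed power of $\log(n/\delta)$ (Theorem~\ref{thm:card}).
\item For every $p$, degree, adjacency and $i$-th neighbor queries to $G(n,p)$ can be answered in $\polylog(n/\delta)$ expected time each (Theorem~\ref{thm:gnp}). The queries may be adaptive, there is no limit on their number, and $\delta$ bounds the error of the whole sequence of answers.
\item The same queries can be answered for a uniformly random graph with a given, nearly regular degree sequence, if the degrees lie between a fixed power of $\log(n/\delta)$ and about $n/2$ (Theorem~\ref{thm:given}). This leads to a near-linear time generator for random regular graphs of any degree (Corollary~\ref{cor:regular}).
\end{itemize}

These three queries form the usual interface of sublinear-time graph algorithms. Hence any such algorithm can be run on $G(n,p)$ with polylogarithmic overhead, without generating the graph. Biswas, Rubinfeld \& Yodpinyanee~\cite{BRY20} supported adjacency, next-neighbor and random-neighbor queries, and asked for degree and $i$-th neighbor queries. Theorem~\ref{thm:gnp} answers their question with two qualifications: our time bounds hold in expectation rather than with high probability, and our adjacency lists are in random rather than sorted order. Unlike the generator of~\cite{DL24}, ours are not exact. The exponents of the logarithms are large and have not been optimized.

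The main idea is that the conditional probability of an edge, given all the degrees, is an explicit ratio times a correction close to one. We never compute this correction. We estimate it by sampling a few other edges recursively, and the estimate is needed so rarely that the recursion dies out. The same estimates, refined twice, let us generate the degree sequence by rejection from a balls-into-bins model, while inspecting only polylogarithmically many numbers.

\paragraph{Organization} Section~\ref{sec:prelims} fixes notation and reviews earlier work. Section~\ref{sec:edges} generates edges when the degrees are given, and Section~\ref{sec:degrees} generates the degrees. Section~\ref{sec:gnp} combines the two. Section~\ref{sec:conclusions} lists open problems.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation} Let $n\ge2$ and $\lambda=\lceil C_0\log(n/\delta)\rceil$. Here $C_0$ is a large absolute constant, and $A\ge40$ will denote another one. We write $O^*(x)$ for a quantity of absolute value at most $\lambda^{O(1)}x$. A quantity is \emph{negligible} if its absolute value is at most $n^{O(1)}e^{-\Omega(\lambda)}$. The constants hidden in error terms depend on neither $C_0$ nor $A$, and $C_0$ is chosen last. So we may assume that $\lambda$ is large, and it suffices to prove that the total error is negligible.

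An \emph{estimator} of $y$ is a random number whose expectation differs from $y$ by a negligible amount. Bounds on its value are meant to hold always. Suppose that $Y$ is an estimator of $y$ with $|Y|\le\zeta/2\le1/4$. Take independent copies $Y_1,Y_2,\ldots$ and an independent $I$ with $\Pro{I=i}=2^{-i}$ for $i\ge1$, and put
\begin{equation}\label{eq:recip}
 Z=\mathbf 1_{\{I\le\lambda\}}\cdot2^IY_1\cdots Y_I .
\end{equation}
Then $|Z|\le\zeta$, and $1+Z$ is an estimator of $1/(1-y)$.

Rejection loops with constant success probability are cut off after $\lambda$ rounds. A routine \emph{gives up} if this happens, if it exceeds its budget of steps, or if it finds its hypotheses violated. Its output is then an arbitrary value in the stated range, and we count the event as an error. Arrays are stored in search trees and initialized on demand. We use Chernoff's bound for both binomial and hypergeometric variables.

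\paragraph{Queries} Give every vertex of a random graph an independent, uniformly random ordering of its neighbors. The query $\Degree(v)$ returns $d_v$. The query $\Pair(u,v)$ tells whether $uv$ is an edge. The query $\Neighbor(v,i)$ returns the $i$-th neighbor of $v$, or reports that $i>d_v$.

A \emph{generator} is a randomized algorithm with memory that answers these queries. It has \emph{error} $\delta$ if, for every adaptive strategy, the sequence of its answers is within total variation distance $\delta$ of the true one. It takes \emph{expected time $T$ per query} if, for every strategy and every $t$, the expected time spent on the $t$-th query is at most $T$. Any set-up is charged to the first query.

\paragraph{The hypergeometric model} Give each vertex $n-1$ cells, and place $2M$ balls in distinct, uniformly chosen cells. The load vector $d$ has probability
\[
 B(d)=\prod_{v\in V}\binom{n-1}{d_v}\bigg/\binom{n(n-1)}{2M}.
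\]
Fix the balanced binary tree whose nodes are the intervals obtained by halving $V$ repeatedly. Given the total load of a node, the total of its left child is hypergeometric. Hence any total, and any single load, can be generated on demand in $O^*(1)$ expected time, as in~\cite{GGN10}.

\paragraph{Graphs with given degrees} We use two known generators. Consider a graphical sequence on $n$ vertices with $M$ edges and degrees between $d_{\min}$ and $d_{\max}$.
\begin{itemize}
\item[(G1)] If $d_{\max}^4=O(M)$, then a uniformly random graph with these degrees can be generated in $O(M)$ expected time (Arman, Gao \& Wormald~\cite{AGW21}).
\item[(G2)] If $(d_{\max}-d_{\min}+1)^2\le4d_{\min}(n-d_{\max}-1)$, then it can be generated with error $\gamma$ in time polynomial in $n$ and $\log(1/\gamma)$ (Jerrum \& Sinclair~\cite{JS90}, with the stability criterion of Jerrum, McKay \& Sinclair~\cite{JMS92}).
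\end{itemize}

\paragraph{Related work} The program of generating the outcome of a process without running it goes back to Devroye~\cite{D92}. Query access to huge random objects was introduced by Goldreich, Goldwasser \& Nussboim~\cite{GGN10}, and developed for graphs in~\cite{ELMR21,BRY20}. Sums over rectangles of an array with Gaussian or Poisson entries were treated by Meng, Wang, Xu \& Ogihara~\cite{MWXO23}, using special properties of these two laws.

The approximation of degree sequences by the model $B$ is due to McKay \& Wormald~\cite{MW90,MW97}, and was completed by Liebenau \& Wormald~\cite{LW24}. It gives degrees with an error that tends to zero, but this error cannot be prescribed, and it does not provide the edges. Liebenau and Wormald use recursions that link edge probabilities to ratios of graph counts, and our estimators are inspired by these. We also use the switching method~\cite{M85}, and the redistribution of neighbors between two vertices that underlies Verhelst's Markov chain~\cite{V08}. The idea of recursing only on a rare event is from the sampler of Anand \& Jerrum for spin systems~\cite{AJ22}; see~\cite{CCLZ26} for a recent application of such samplers. Our product estimator in Section~\ref{sec:degrees} is a discrete form of the Poisson estimator~\cite{BPRF06}.

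For $d$-regular graphs, switching algorithms take expected time $O(nd+d^4)$ when $d=o(\sqrt n)$~\cite{GW17,AGW21}. Sequential algorithms are asymptotically uniform in a slightly smaller range~\cite{BKS10}. Markov chains cover all $d$ in polynomial time~\cite{JS90}. We are not aware of an earlier near-linear bound for $d$ much larger than $n^{1/3}$.

\section{Generating edges for a given degree sequence}\label{sec:edges}

In this section, the degrees are fixed and we reveal the graph piece by piece.

\begin{thm}\label{thm:given}
Let $\lambda^{40}\le D\le0.51n$. Let $d$ be a graphical sequence with $|d_v-D|\le D/\lambda^7$ for all $v$, whose entries can be looked up in $O^*(1)$ expected time. Then the uniformly random simple graph with degrees $d$ has a generator with error $\delta$ and $O^*(1)$ expected time per query. The whole graph can be generated with error $\delta$ in $O^*(nD)$ expected time.
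\end{thm}

A \emph{state} consists of a set $L$ of \emph{live} vertices, a set $F$ of \emph{forbidden} pairs in $L$, and \emph{residual degrees} $r_v$ for $v\in L$. The other pairs in $L$ are \emph{free}. Let $X$ be a uniformly random graph on $L$ that has degrees $r$ and uses only free pairs. We only consider states for which such a graph exists. Write $F_v$ and $J_v$ for the sets of vertices that form a forbidden and a free pair with $v$, respectively, and put
\[
 \pi_{uv}=\Pro{uv\in X},\qquad \beta_v=r_v/|J_v|.
\]

To \emph{pin} a free pair as a non-edge is to add it to $F$. To pin it as an edge is to add it to $F$ and to lower its two residual degrees by one. We need two operations. $\Test(u,v)$ reveals whether $uv\in X$, and $\Pick(v)$ reveals a uniformly random neighbor of $v$ in $X$. Each pins the pair that it reveals. The rest of $X$ is then uniform in the new state. For $\Pick(v)$, this is because all candidates for $X$ have the same degree at $v$.

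A state is \emph{$(D,\eps)$-balanced} if $D\le0.52|L|$ and
\[
 |r_v-D|\le\eps D,\qquad |F_v|\le\eps D
\]
for all $v\in L$, except possibly for one designated \emph{exceptional} vertex $z$. Of this vertex we only require that $r_z+|F_z|\le(1+2\eps)D$. The other vertices are \emph{ordinary}. In the next two lemmas, the state is $(D,\eps)$-balanced and $\lambda^4/D\le\eps\le2\lambda^{-6}$. Then every vertex satisfies $|J_v|\ge0.4|L|$ and
\[
 \beta_v\le\frac{r_v+|F_v|}{|L|-1}\le0.55 .
\]

For distinct vertices $j,j'$, let $\Gamma=J_j\cap J_{j'}$ and
\[
 K=\{b\in\Gamma: bj\in X,\ bj'\notin X\},\qquad K'=\{b\in\Gamma: bj\notin X,\ bj'\in X\}.
\]
Put $k=|K|$ and $k'=|K'|$. Let $h$ count the neighbors of $j$ in $H=F_{j'}\cup\{j'\}$, and let $h'$ count the neighbors of $j'$ in $H'=F_j\cup\{j\}$. The common neighbors cancel, so
\begin{equation}\label{eq:diff}
 k-k'=r_j-r_{j'}-h+h'.
\end{equation}
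This is $O(\eps D)$ if $j$ and $j'$ are ordinary. Put two graphs in the same \emph{class} if they have the same set $K\cup K'$ and differ only in how it is split into $K$ and $K'$. Given the class of $X$, the numbers $k,k'$ are determined, and $K$ is a uniformly random $k$-subset of $K\cup K'$.

\begin{lem}\label{lem:codegree}
For distinct ordinary vertices $j,j'$, we have $\Pro{k\le D/200}\le2^{-D/200}$.
\end{lem}

\begin{proof}
Fix $i\le D/100$ and a graph with $k=i$. Let $T$ be the set of ordinary common neighbors of $j$ and $j'$. Let $U$ be the set of ordinary vertices of $\Gamma$ that are adjacent to neither. Then
\[
 |T|\ge(0.99-O(\eps))D,\qquad |U|\ge|L|-(1.01+O(\eps))D\ge0.45|L|.
\]
Choose $b\in T$, $u\in U$ and a neighbor $y$ of $u$ such that $by$ is a free non-edge. Replace the edges $j'b$ and $uy$ by $j'u$ and $by$. This preserves all degrees, adds $b$ to $K$ and adds $u$ to $K'$.

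We count the choices. Let $s_y$ be the number of neighbors of $y$ in $U$, so that $S=\sum_ys_y\ge0.44|L|D$. At most $r_y-s_y$ vertices of $T$ are adjacent to $y$. Hence at least $s_y-0.02D$ vertices of $T\setminus\{y\}$ are not. The pair $by$ is forbidden in $O(\eps D^3)$ of the resulting triples. So the number of choices is at least
\[
 \sum_ys_y(s_y-0.02D)-O(\eps D^3)\ge S\Big(\frac S{|L|}-0.02D\Big)-O(\eps D^3)\ge\frac{D^3}3 .
\]
Conversely, a graph with $k=i+1$ arises in at most $kk'\cdot2D\le(0.02D)^2\cdot2D$ ways. Thus $\Pro{k=i}\le\Pro{k=i+1}/400$. Iterating this and summing over $i\le D/200$ gives the claim.
\end{proof}

Call a vertex $a$ a \emph{center} if all vertices of $J_a$ are ordinary. The exceptional vertex is always a center.

\begin{lem}\label{lem:edge}
Let $a$ be a center with $r_a\ge1$, and let $j\in J_a$. Then $\pi_{aj}=\beta_a(1+O(\eps))$. Moreover, $\pi_{aj}/\beta_a$ differs negligibly from $1/(1-\rho)$, where
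\begin{equation}\label{eq:rho}
 \rho=\frac1{|J_a|}\sum_{j'\in J_a\setminus\{j\}}\Ex{\mathbf 1_{\{aj'\notin X\}}\,\frac{k-k'}k\ \Big|\ aj\in X}=O(\eps).
\end{equation}
\end{lem}

\begin{proof}
Fix $j'\in J_a\setminus\{j\}$. In a class with $a\in K\cup K'$, the events $a\in K$ and $a\in K'$ have probabilities $k/(k+k')$ and $k'/(k+k')$. Therefore
\begin{align*}
 \pi_{aj}-\pi_{aj'}&=\Pro{a\in K}-\Pro{a\in K'}\\
 &=\Ex{\mathbf 1_{\{a\in K\}}\frac{k-k'}k}-\Pro{a\in K',\ k=0}.
\end{align*}
By~\eqref{eq:diff} and Lemma~\ref{lem:codegree}, the expectation is $O(\eps)\pi_{aj}+O(n2^{-D/200})$, and the last probability is at most $2^{-D/200}$. Now average over $j'\in J_a$, using $\sum_{j'}\pi_{aj'}=r_a$. As $\beta_a\ge1/n$ and $D\ge\lambda^{10}/2$, we get $\pi_{aj}=\beta_a(1+O(\eps))>0$. So $\rho$ is defined and is $O(\eps)$. The averaged identity reads $\pi_{aj}-\beta_a=\pi_{aj}\rho+O(2^{-D/200})$, which gives the second claim.
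\end{proof}

Algorithm~\ref{alg:edge} turns this identity into an implementation of the two operations at a center $a$. We reduce the remaining cases to this one as follows. A pair that contains $z$ is tested with $z$ as the center. If $a$ is ordinary and $az$ is free, then we first test $az$ and pin it temporarily, which makes $a$ a center. If this test finds an edge and the operation is $\Pick(a)$, then we return $z$ with probability $1/r_a$, where $r_a$ is the value before the test, and otherwise we proceed. At the end of an operation, only the pair that it returns stays pinned.

\begin{algorithm}[t]
\caption{The operations at a center $a$, with $\zeta=30\eps\lambda$. In \Bias, the symbols $r,X,\Gamma,H,H'$ refer to the state on entry, a pair pinned since then is not tested again, and all new pins are removed on return.}\label{alg:edge}
\begin{algorithmic}
\Function{Test}{$a,j$}
 \State With probability $(1+\zeta)\beta_a$, \Return \Call{Coin}{$a,j$} \Comment{$1$ means edge}
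 \State \Return $0$
\EndFunction
\Function{Pick}{$a$}
 \State Draw $j$ uniformly from $J_a$ until \Call{Coin}{$a,j$} $=1$, and \Return $j$
\EndFunction
\Function{Coin}{$a,j$}
 \State With probability $(1-\zeta)/(1+\zeta)$, \Return $1$ \Comment{Fast coin}
 \State Compute $Z$ by~\eqref{eq:recip} from calls to \Call{Bias}{$a,j$} \Comment{Slow coin}
 \State \Return $1$ with probability $(Z+\zeta)/(2\zeta)$, and $0$ otherwise
\EndFunction
\Function{Bias}{$a,j$}
 \State Draw $j'$ uniformly from $J_a$, and pin $aj$ as an edge
 \State \textbf{if} $j'=j$ or $\Test(a,j')=1$ \textbf{then} \Return $0$
 \State $\tau\gets1$
 \While{$\tau<\lambda$}
  \State $b\gets\Pick(j)$
  \State \textbf{if} $b\in\Gamma$ and $\Test(b,j')=0$ \textbf{then} leave the loop
  \State $\tau\gets\tau+1$
 \EndWhile
 \State Draw $b\in H$ and $b'\in H'$ uniformly; test $bj$ and $b'j'$ if they are free pairs
 \State $\hat h\gets|H|\cdot\mathbf 1_{\{bj\in X\}}$, \quad $\hat h'\gets|H'|\cdot\mathbf 1_{\{b'j'\in X\}}$
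 \State \Return $(r_j-r_{j'}-\hat h+\hat h')\cdot\tau/r_j$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:ops}
Let $\lambda^4/D\le\eps\le\lambda^{-6}$. In a $(D,\eps)$-balanced state, \Test{} and \Pick{} can be carried out with negligible error in $O^*(1)$ steps, each looking up $O(1)$ residual degrees. If there is no exceptional vertex, then for any free pair $aj$, an estimator of $\pi_{aj}$ with value $\beta_a(1+O(\eps\lambda))$ can be computed within the same bound.
\end{lem}

\begin{proof}
\textbf{One level of the recursion.} Suppose that the state is $(D,2\eps)$-balanced and that the operations called by \Bias{} are exact. We use the following fact. If $N$ items, of which $s$ are marked, are put in random order, then the position of the first marked item has mean
\begin{equation}\label{eq:first}
 (N+1)/(s+1),
\end{equation}
where the position is taken to be $N+1$ if $s=0$.

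Condition on $j'$ and on a graph $X$ with $a\in K$. The loop in \Bias{} scans the other $r_j-1$ neighbors of $j$ in random order, and $k-1$ of them lie in $K$. Without the cut-off at $\lambda$, the mean of $\tau/r_j$ would thus be $1/k$. If $k>D/200$, then the cut-off is reached with probability at most $(1-1/500)^{\lambda-1}$. The event $k\le D/200$ has negligible probability even given $aj\in X$, since $\pi_{aj}\ge1/(2n)$. Given $X$, the variables $\hat h$ and $\hat h'$ are independent of $\tau$ and have means $h$ and $h'$. By~\eqref{eq:diff}, \Bias{} is therefore an estimator of $\rho$. Its absolute value is at most $7\eps D\cdot\lambda/(D/2)\le\zeta/2$.

So \Coin{} returns $1$ with probability $(1+\Ex Z)/(1+\zeta)$. By Lemma~\ref{lem:edge}, this is $\pi_{aj}/((1+\zeta)\beta_a)$ up to a negligible error. Hence \Test{} returns $1$ with probability $\pi_{aj}$, and \Pick{} returns $j$ with probability $\pi_{aj}/r_a$, both up to negligible errors.

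\textbf{The size of the recursion.} We give up at the $\lambda$-th slow coin. An operation, including the preliminary test of $az$, tosses at most $2\lambda$ coins itself. A slow coin directly calls at most $3\lambda^2$ operations. So at most $4\lambda^3$ operations and $8\lambda^4$ coins are started before we give up. Each coin is slow with probability at most $2\zeta$, independently of the past. The probability of $\lambda$ slow coins is thus at most
\[
 \binom{8\lambda^4}{\lambda}(2\zeta)^\lambda\le(16e\lambda^3\zeta)^\lambda\le e^{-\lambda}.
\]
Only $O(\lambda^3)\le\eps D$ pairs are pinned, and by Lemma~\ref{lem:edge} every pin is an event of positive probability. So all states that occur are $(D,2\eps)$-balanced.

\textbf{The total error.} Consider the procedure in which the first $q$ operations to be started follow Algorithm~\ref{alg:edge}, and all later ones are exact. For $q=0$, its output is exact. Passing from $q$ to $q+1$ replaces one exact operation by Algorithm~\ref{alg:edge} with exact subcalls, which changes the law of the output negligibly. For $q=4\lambda^3$, the procedure agrees with ours unless we give up. This proves the first claim. For the second, return $\beta_a(1+Z)$.
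\end{proof}

It remains to keep the state balanced, whatever the queries are.

\begin{proof}[Proof of Theorem~\ref{thm:given}]
Put
\[
 \eps_0=\lambda^{-7},\quad \eps=\lambda^{-6},\quad D_1=\lambda^{16},\quad \theta=\lfloor D/D_1^2\rfloor,\quad T_0=\lfloor\eps_0n\theta/4\rfloor .
\]
We start with $L=V$, $F=\emptyset$ and $r=d$, and we record all edges that are revealed.

\textbf{Answering queries.} A \Degree{} query is a look-up. A \Pair{} query calls \Test{} if the pair is live and free, and is otherwise answered from the record. A query $\Neighbor(v,i)$ with a new index $i\le d_v$ must return a uniformly random neighbor among those that have no index at $v$ yet. Suppose that $s$ of these are recorded. With probability $s/(s+r_v)$ we return one of the $s$ uniformly, and otherwise we call $\Pick(v)$. Here $r_v=0$ if $v$ is not live.

To \emph{complete} a live vertex $a$, we make it exceptional, call $\Pick(a)$ until $r_a=0$, and delete $a$ from $L$ and its pairs from $F$. During this, $r_a+|F_a|$ is constant, and $r_v$ and $|F_v|$ change by at most one for $v\ne a$.

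Say that a \Pair{} query \emph{touches} its two vertices, and that a \Neighbor{} query touches its argument and its answer. Draw independent uniform integers $\theta_v\in(\theta/2,\theta]$ for the vertices, and $T\in(T_0/2,T_0]$. We complete $v$ when it has been touched $\theta_v$ times. After the $T$-th query, we \emph{finish} the graph in three steps.
\begin{enumerate}
\item Complete the live vertices in uniformly random order, until a set $R$ of $\lceil D_1n/D\rceil$ of them remains.
\item Complete all \emph{conflict vertices}, that is, the endpoints of the forbidden pairs inside $R$.
\item No forbidden pair is left. Generate the remaining graph by (G1) if $|L|\ge D_1^3$, and by (G2) with error $e^{-\lambda}$ otherwise.
\end{enumerate}
All later queries are answered from the record.

We first study the \emph{ideal} process, in which all operations are exact. Its answers have the correct law, and are independent of the thresholds $\theta_v$ and $T$. The statements in the next two paragraphs hold outside an event of negligible probability.

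\textbf{Before finishing.} A live vertex has at most $\theta$ forbidden pairs that come from queries. At most $2T_0/(\theta/2)\le\eps_0n$ vertices are completed. While the state is $(D,\eps)$-balanced, Lemma~\ref{lem:edge} shows that a completion lowers a given $r_v$ with conditional probability at most $2D/n$. By Chernoff's bound, completions lower each $r_v$ by at most $4\eps_0D$ in total. So, up to the first time that it fails to be $(D,\eps)$-balanced, the state is even $(D,O(\eps_0))$-balanced. Since $\eps=\lambda\eps_0$, there is no such time.

\textbf{While finishing.} Condition on the state and on the graph $X$ at the start of Step~1. In this step, $L$ is a uniformly random subset of the initial live set, so the numbers $r_v$ and $|F_v|$ between completions are hypergeometric. Put $D'=D|L|/n\ge D_1$. Since $\eps_0^2D_1=\lambda^2$, Chernoff's bound shows that every state in Step~1 is $(D',O(\eps_0))$-balanced. We run the operations with $D'$ in place of $D$.

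Any $s$ given vertices lie in $R$ with probability at most $\phi^s$, where $\phi=2D_1/D$. Hence some vertex has $\lambda$ forbidden pairs inside $R$ with probability at most $n(\theta\phi)^\lambda/\lambda!$. For a fixed $v$, at most $2D\theta$ forbidden pairs meet the neighborhood of $v$ in $X$. The probability that $\lambda$ disjoint ones lie inside $R$ is at most $(2D\theta\phi^2)^\lambda/\lambda!\le8^\lambda/\lambda!$. Both bounds are negligible. Outside these events, a maximal matching of such pairs inside $R$ has fewer than $2\lambda$ endpoints. Every conflict vertex adjacent to $v$ is one of these endpoints or forms a forbidden pair with one. So every vertex is adjacent to at most $2\lambda^2$ conflict vertices. Counting edges, there are at most $4\lambda^2|R|/D_1$ conflict vertices. Thus all states in Step~2 are $(D_1,O(\eps_0))$-balanced, and we run the operations with $D_1$. In Step~3, the degrees are $D_1(1+O(\eps_0))$ and $D_1\le0.52|L|$. So the hypothesis of (G1) or (G2) holds, as required.

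\textbf{Error and time.} Each top-level operation pins a new pair, so there are at most $n^2$ of them. By Lemma~\ref{lem:ops}, the actual process can be coupled with the ideal one, thresholds included, with negligible failure probability.

A completion takes $O^*(D)$ expected time, and finishing takes $O^*(nD)$ expected time. In the ideal process, condition on all queries and answers. A given query then triggers a completion with probability $O(1/\theta)=O^*(1/D)$, and triggers finishing with probability $O(1/T_0)=O^*(1/(nD))$. Its other work is $O^*(1)$. The failure of the coupling adds a negligible amount to the expected time. Finally, to generate the whole graph, we finish at once.
\end{proof}

\begin{cor}\label{cor:regular}
For all $1\le d<n$ with $nd$ even, a uniformly random $d$-regular graph on $n$ vertices can be generated with error $\delta$ in $O^*(nd)$ expected time.
\end{cor}

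\begin{proof}
By taking complements, we may assume that $d<n/2$; the empty graph is trivial. If $d\ge\lambda^{40}$, use Theorem~\ref{thm:given}. Otherwise, use (G1) if $d^3\le n$. In the remaining case $n<\lambda^{120}$, and (G2) applies.
\end{proof}

\section{Generating degree cardinalities}\label{sec:degrees}

We now generate the degrees themselves.

\begin{thm}\label{thm:card}
If $np(1-p)\ge3\lambda^A$, then the degree cardinalities of $G(n,p)$ can be generated with error $\delta$ in $O^*\big(\sqrt{np(1-p)}\big)$ expected time.
\end{thm}

\begin{rmk}
This is optimal up to the polylogarithmic factor. Let $\sigma^2=np(1-p)$. Two vertices have equal degrees with probability $O(1/\sigma)$, so $\Ex{\sum_ic_i^2}=O(n^2/\sigma)$. At least $n^2/\sum_ic_i^2$ of the $c_i$ are not zero. By Jensen's inequality, the output has expected length $\Omega(\sigma)$.
\end{rmk}

We prove a stronger statement, which is also needed in Section~\ref{sec:gnp}. Let $G(n,M)$ be the uniformly random graph with $M$ edges.

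\begin{thm}\label{thm:setup}
Let $D=2M/n$ satisfy $\lambda^A\le D\le0.51n$. In $O^*(1)$ expected time, we can generate a partition of $V$ into $O^*(1)$ nodes of the binary tree, and a total load for each part, with the following property. If the loads are drawn from the hypergeometric model conditioned on these totals, then they are within total variation distance $\delta$ of the degree sequence of $G(n,M)$.
\end{thm}

Put $w=\lambda\sqrt D$. Let $\cB$ be the set of integer sequences with sum $2M$ and all entries between $\lfloor D-w\rfloor$ and $\lceil D+w\rceil$. A single degree is hypergeometric with mean $D$, both in $G(n,M)$ and under $B$. So both laws give negligible mass to the complement of $\cB$. Let $g(d)$ be the number of simple graphs with degree sequence $d$, and put
\[
 W(d)=g(d)/B(d).
\]
We will draw $d$ from $B$ and accept it with probability proportional to $W(d)$.

A \emph{move} takes $d$ to $d-\mathbf e_u+\mathbf e_v$, where $u\ne v$. Two sequences in $\cB$ can be $O^*(n\sqrt D)$ moves apart. So we need an estimator of size $O^*(1/(n\sqrt D))$ for the relative change of $W$ in one move. We obtain it by using~\eqref{eq:diff} twice more.

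Call a state \emph{light} if it arises from $(V,\emptyset,d)$, for a graphical $d\in\cB$, by $O^*(1)$ pins. For large $A$, it is $(D,\eps)$-balanced with $\eps=2\lambda/\sqrt D$ and no exceptional vertex. Every free pair then has $0<\pi_{aj}<1$, and Lemma~\ref{lem:ops} gives a \emph{first-order} estimator of $\pi_{aj}$ with value $(D/n)(1+O^*(D^{-1/2}))$.

Say that $j$ and $j'$ are \emph{aligned} if $J_j=J_{j'}=\Gamma$. In a light state where this holds, we can estimate $\Ex{1/(k+1)}$ as follows. Order the neighbors of $j$ at random, and let $\tau$ be the position of the first one that is not adjacent to $j'$. By~\eqref{eq:first}, $\Ex\tau=(r_j+1)\Ex{1/(k+1)}$. Draw $b_1,\ldots,b_\lambda$ uniformly from $\Gamma$ without replacement. Pin $jb_1,j'b_1,jb_2,j'b_2,\ldots$ as edges, in this order, and put
\[
 \psi_l=\frac{|\Gamma|-l+1}{r_j-l+1}\cdot\pi_{jb_l}\cdot\pi_{j'b_l}.
\]
Here $\Gamma$ and $r_j$ refer to the initial state, and each probability refers to the state just before its pair is pinned. Summing over the possible first $i$ neighbors of $j$ gives $\Pro{\tau>i}=\Ex{\psi_1\cdots\psi_i}$ for $i\le\lambda$. Since $\psi_l\le0.6$, the terms with $i>\lambda$ contribute at most $n\cdot0.6^\lambda$ to $\Ex\tau$. Let $\hat\psi_l$ be obtained from $\psi_l$ by inserting independent estimators of the probabilities. Then
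\begin{equation}\label{eq:S}
 \hat S=\sum_{i=0}^\lambda\hat\psi_1\cdots\hat\psi_i\quad\text{is an estimator of}\quad(r_j+1)\,\Ex{\frac1{k+1}}.
\end{equation}
With first-order estimators, $\hat S=(1+O^*(D^{-1/2}))/(1-D/n)$.

\begin{lem}\label{lem:second}
For a free pair $aj$ in a light state, we can compute in $O^*(1)$ steps an estimator of $\pi_{aj}$ with value
\[
 \frac{d_ad_j}{nD}\,\big(1+O^*(1/D)\big).
\]
\end{lem}

\begin{proof}
We build a better estimator $Y$ of the number $\rho$ in~\eqref{eq:rho}. Draw $j'$ uniformly from $J_a$, and put $Y=0$ if $j'=j$. Otherwise pin $aj$ as an edge, compute a first-order estimator $\hat\pi$ of $\pi_{aj'}$, and pin $aj'$ as a non-edge. Then test all free pairs that join $j$ or $j'$ to a vertex outside $J_j\cap J_{j'}$. There are $O^*(1)$ of them, and afterwards $j$ and $j'$ are aligned.

Mark the quantities of this last state by a tilde. The quantities in~\eqref{eq:rho} satisfy $k=\tilde k+1$ and $k-k'=1+\tilde r_j-\tilde r_{j'}$. With the first-order version of~\eqref{eq:S}, we put
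\[
 Y=(1-\hat\pi)\,(1+\tilde r_j-\tilde r_{j'})\,\frac{\hat S}{\tilde r_j+1},
\]
and this makes $Y$ an estimator of $\rho$. We have $(1-\hat\pi)\hat S=1+O^*(D^{-1/2})$, $\tilde r_v=d_v+O^*(1)$ for all $v$, and $d_j-d_{j'}=O^*(\sqrt D)$. Therefore
\[
 Y=\frac{d_j-d_{j'}}{d_j}+O^*(1/D),
\]
and this also holds for $j'=j$.

Let $\bar d$ be the average of $d$ over $J_a$. We compute it by subtracting $O^*(1)$ degrees from $2M$, and it equals $D+O^*(1)$. Adding $(d_{j'}-\bar d)/d_j$ to $Y$ does not change its mean, and gives it the value $1-D/d_j+O^*(1/D)$. So $1-\rho=(D/d_j)(1-y)$, where $y$ has an estimator of size $O^*(1/D)$. Now apply~\eqref{eq:recip} and Lemma~\ref{lem:edge}, and note that $\beta_a=(d_a/n)(1+O^*(1/D))$.
\end{proof}

\begin{lem}\label{lem:ratio}
Every sequence in $\cB$ is graphical. There is an $\eta=O^*(1/(n\sqrt D))$, with $\eta\ge n^{-2}$, such that the following holds. If $d$ and $d'=d-\mathbf e_u+\mathbf e_v$ lie in $\cB$, then we can compute in $O^*(1)$ steps an estimator $\hat R$ of $W(d')/W(d)-1$ with $|\hat R|\le\eta$.
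\end{lem}

\begin{proof}
Suppose first that $g(d)>0$. Take $j=v$ and $j'=u$ in the state $(V,\emptyset,d)$, and let the classes include graphs with all degree sequences. A class with $\binom{k+k'}k$ graphs of degree sequence $d$ has $\binom{k+k'}{k+1}$ graphs of degree sequence $d'$. So these classes contain $g(d)\,\Ex{k'/(k+1)}$ graphs of degree sequence $d'$. This number is positive by Lemma~\ref{lem:codegree}. The set $\cB$ contains a graphical sequence and is connected by moves, so the first claim follows.

The other graphs of degree sequence $d'$ have $K=\emptyset$. By Lemma~\ref{lem:codegree} for $d'$, they form a negligible fraction. Put $\Delta=d_u-d_v-1$ and $k_0=(d_v+1)(1-d_u/n)$. As $k'-k=d_u-d_v$, we obtain
\begin{equation}\label{eq:ratios}
\begin{split}
 \frac{g(d')}{g(d)}&=1+\Delta\cdot\Ex{\frac1{k+1}}+\text{(negligible)},\\
 \frac{B(d')}{B(d)}&=\frac{d_u(n-1-d_v)}{(n-d_u)(d_v+1)}=1+\frac\Delta{k_0}.
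\end{split}
\end{equation}

Pin $uv$ in either way, so that $u$ and $v$ are aligned. Use the estimators of Lemma~\ref{lem:second} in~\eqref{eq:S}. With $\varphi=d_u/n$ and $x_b=d_b/D-1=O^*(D^{-1/2})$, they give $\hat\psi_l=\varphi(1+x_{b_l})^2(1+O^*(1/D))$. Hence, for $1\le i\le\lambda$,
\[
 \hat\psi_1\cdots\hat\psi_i=\varphi^i\Big(1+2\sum_{l\le i}x_{b_l}+O^*(1/D)\Big).
\]
The $x_b$ sum to zero over $V$, so each $x_{b_l}$ has the known mean $\bar x=-(x_u+x_v)/(n-2)=O^*(1/D)$. Subtract $2\sum_{i=1}^\lambda\varphi^i\sum_{l\le i}(x_{b_l}-\bar x)$ from $\hat S$. This preserves its mean, and its value becomes
\[
 \frac1{1-\varphi}+O^*(\varphi/D)=\frac1{1-\varphi}+O^*(1/n).
\]

Call the result $\hat S_0$ if $uv$ was pinned as a non-edge, and $\hat S_1$ if it was pinned as an edge. Let $\hat\pi=O(D/n)$ be an independent first-order estimator of $\pi_{uv}$. Then
\[
 \hat E=(1-\hat\pi)\frac{\hat S_0}{d_v+1}+\hat\pi\,\frac{\hat S_1}{d_v}=\frac{1+O^*(1/n)}{k_0}
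\]
is an estimator of $\Ex{1/(k+1)}$. By~\eqref{eq:ratios}, we can take $\hat R=\Delta(\hat E-1/k_0)/(1+\Delta/k_0)$. The bound follows from $\Delta=O^*(\sqrt D)$ and $k_0=\Theta(D)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:setup}]
\textbf{A path to $d$.} Call a sequence \emph{flat} on an interval if it is non-increasing there and its entries differ by at most one. Let $d^\circ$ be the flat sequence on $V$ with sum $2M$. We join $d^\circ$ to a given $d\in\cB$ by visiting the internal nodes of the tree level by level, from left to right. When we reach a node $I$, the current sequence is flat on $I$ and has the same total there as $d$. We move units from one child to the other, one at a time and keeping both children flat, until their totals are those of $d$.

This path stays in $\cB$ and makes at most $|I|(2w+2)$ moves at $I$. We reserve $|I|\cdot\lceil2w+2\rceil$ \emph{slots} for these moves. The total number $N$ of slots satisfies $n\le N=O^*(n\sqrt D)$. From $O^*(1)$ totals of $d$, we can tell whether a given slot is used, find its move, and compute any given entry of the sequence just before that move.

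\textbf{Estimating $W$.} Put $\Lambda=\max\{1,N\eta\}=O^*(1)$ and $\kappa=\lambda^2\Lambda^2/N$. For large $A$ we have $\kappa\le1$. Mark each slot independently with probability $\kappa$, by drawing the gaps between marks. For a slot $s$ that is marked and used, compute $\hat R$ for its move by Lemma~\ref{lem:ratio}, and put $\xi_s=\hat R/\kappa$. Put $\xi_s=0$ for all other slots, and let
\[
 \hat W=\prod_s(1+\xi_s).
\]
The number of marks is at most $2\lambda^2\Lambda^2$, except with negligible probability. So this takes $O^*(1)$ steps and reads $O^*(1)$ totals.

For fixed $d\in\cB$, the $\xi_s$ are independent. The ratios along the path telescope, so $\mathbf E[\hat W]$ equals $W(d)/W(d^\circ)$ up to a negligible relative error. Further,
\[
 |\xi_s|\le\eta/\kappa\le\lambda^{-2},\qquad\sum_s\Ex{\xi_s^2}\le N\eta^2/\kappa\le\lambda^{-2}.
\]
It follows that $\mathbf E[\hat W^2]\le2\,\mathbf E[\hat W]^2$, and that $\log\hat W$ has mean $\log\mathbf E[\hat W]+O(\lambda^{-2})$. By Bernstein's inequality,
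\begin{equation}\label{eq:conc}
 \Pro{\big|\log\hat W-\log\mathbf E[\hat W]\big|>1}\le e^{-\Omega(\lambda^2)}.
\end{equation}

\textbf{Concentration of $W$.} A move inside $\cB$ changes $\log W$ by at most $2\eta$. Any $d,d'\in\cB$ are joined inside $\cB$ by $\|d-d'\|_1/2$ moves. So
\[
 f(d)=\min_{d'\in\cB}\big(\log W(d')+\eta\|d-d'\|_1\big)
\]
agrees with $\log W$ on $\cB$, and changes by at most $2\eta$ under every move. Let $m$ be its mean under $B$. Expose the $2M$ balls of the hypergeometric model one at a time. The continuations of two outcomes for one ball can be coupled, by exchanging two cells, so that their loads differ by at most one move. Azuma's inequality gives
\[
 B\big(|f-m|>1\big)\le2\exp\Big(-\frac1{16M\eta^2}\Big)\le2\exp\big(-n/\lambda^{O(1)}\big).
\]

Let $\cT=\{d\in\cB:|\log W(d)-m|\le1\}$. Its complement has negligible mass under $B$. The law of the degrees of $G(n,M)$ is proportional to $BW$, and $\log W$ varies by $O(\eta nw)=O^*(1)$ on $\cB$. So this law gives $\cB\setminus\cT$ a mass of at most $\exp(\lambda^{O(1)}-n/\lambda^{O(1)})$. As $n\ge\lambda^A$, this is negligible for large $A$.

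\textbf{Rejection.} First draw a sequence from $B$, generating its totals on demand, and compute its estimator $\hat W_0$. By~\eqref{eq:conc}, except with negligible probability, $\hat W_0$ is within a factor $e^3$ of $e^m/W(d^\circ)$. Fix such a value. Then repeatedly draw a fresh $d$ from $B$ in the same way, compute $\hat W$, and accept with probability
\[
 \min\big\{1,\ \hat W/(e^6\hat W_0)\big\}.
\]
For $d\in\cT$, the ratio exceeds one with negligible probability, by~\eqref{eq:conc}. By the Cauchy--Schwarz inequality and the bound on $\mathbf E[\hat W^2]$, taking the minimum has a negligible effect on the mean. So $d$ is accepted with probability $W(d)/(e^6\hat W_0W(d^\circ))=\Omega(1)$, up to a negligible relative error. Hence there are $O(1)$ rounds in expectation, and the accepted sequence has the required law up to a negligible error.

The decision to accept depends on $d$ only through the totals that were generated. These form a subtree, and its leaves are the required partition. Given their totals, the accepted sequence still follows the conditioned hypergeometric model.
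\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:card}]
By taking complements, assume that $p\le1/2$. Draw $M$ from $\Binomial(\binom n2,p)$. Except with negligible probability, $D=2M/n$ satisfies $\lambda^A\le D\le\min\{0.51n,2np\}$. Apply Theorem~\ref{thm:setup}. It remains to generate the cardinalities of each of the $O^*(1)$ parts in $O^*(\sqrt D)$ expected time, and to add them up. We use the halving method of Arratia \& DeSalvo~\cite{AD16}.

Consider a part with $s\ge2$ vertices and total $T$. We may assume that $|T/s-D|\le w+1$, since the final sequence lies in $\cB$ except with negligible probability. Put $\varphi=T/(s(n-1))$. The loads are independent $\Binomial(n-1,\varphi)$ variables conditioned to have sum $T$.

Generate the cardinalities of $\lfloor s/2\rfloor$ unconditioned variables. They are multinomial. With negligible error, we may restrict to the $O(w)$ values within $2w$ of $T/s$, so this takes $O(w)$ binomial variates. Let $T'$ be the resulting total, and let $b$ be the probability function of $\Binomial(\lceil s/2\rceil(n-1),\varphi)$. Accept with probability $b(T-T')/\max b$. This ratio is either negligible or can be evaluated with negligible error by Stirling's series, in $O^*(1)$ time. The accepted cardinalities have the correct conditional law. The overall probability of acceptance is
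\[
 \Pro{\Binomial(s(n-1),\varphi)=T}\big/\max b=\Omega(1),
\]
by Stirling's formula, as $T$ is the mean. We continue with the other $\lceil s/2\rceil$ vertices and the total $T-T'$. After $O(\log n)$ halvings one vertex is left, and its load is determined.
\end{proof}

\section{Answering queries to $G(n,p)$}\label{sec:gnp}

We now run the generator of Section~\ref{sec:edges} on the degree sequence of Section~\ref{sec:degrees}.

\begin{thm}\label{thm:gnp}
For all $n\ge2$, $p\in[0,1]$ and $\delta\in(0,1/2)$, there is a generator for $G(n,p)$, with randomly ordered adjacency lists, that answers \Degree, \Pair{} and \Neighbor{} queries with error $\delta$ and in $\polylog(n/\delta)$ expected time per query.
\end{thm}

\begin{proof}
\textbf{Case A [$np\le3\lambda^A$]:} When a vertex $v$ first appears as an argument, we \emph{process} it. We select each other vertex with probability $p$, by drawing the gaps between selected vertices. We discard those that are already processed, and record edges from $v$ to the rest. All edges at $v$ are then known. This is exact and takes $O^*(1+np)=O^*(1)$ expected time. The order of each list is generated on demand.

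\textbf{Case B [$np>3\lambda^A$ and $p\le1/2$]:} Draw $M$ from $\Binomial(\binom n2,p)$ and apply Theorem~\ref{thm:setup}. Any degree can then be looked up in $O^*(1)$ expected time, by continuing the hypergeometric splitting down the tree. In whatever order the look-ups are made, they behave as look-ups in a sequence $d$ drawn in advance. The law of $d$ differs negligibly from that of the degrees of $G(n,p)$.

Given its degrees, $G(n,p)$ is uniform. Except with negligible probability, we have $\lambda^A\le D\le0.51n$ and $d\in\cB$, so that $|d_v-D|\le w+1\le D/\lambda^7$. We answer the queries by Theorem~\ref{thm:given}.

\textbf{Case C [$np>3\lambda^A$ and $p>1/2$]:} Run the generator of Case A or B for the complement, which is $G(n,1-p)$. This answers \Degree{} and \Pair{} queries. For each $v$, generate on demand a uniformly random order of the other vertices. To answer $\Neighbor(v,i)$ for a new index $i\le d_v$, resume scanning this order with \Pair{} queries until the next neighbor is found.

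Except with negligible probability, all degrees are at least $n/3$ and none of the orders contains $\lambda$ consecutive non-neighbors. So each query causes $O(\lambda)$ queries to the complement. The time bound in the proof of Theorem~\ref{thm:given} was obtained conditionally on all queries and answers, so it applies to each of these.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We showed that the degrees of a random graph can be generated before its edges, and that the edges can be revealed afterwards, both at a polylogarithmic expected cost per query and with any prescribed error. The main tool is a recursive sampler for single edges of a random graph with nearly regular degrees.

Several questions are left open. One is whether the error can be removed altogether, and another is whether the time bound for each query can be made to hold with high probability. Theorem~\ref{thm:card} does not cover average degrees below a fixed power of $\log(n/\delta)$, where we expect polylogarithmic time to be possible too. Finally, one could ask for the $i$-th neighbor in sorted order, or more generally for the number of edges between two intervals of vertices.

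\end{document}
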